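# Minimax Rates and a Critical Penalty for Actor-Critic Contextual Bandits in Mobile Health

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health interventions call for treatment rules that are interpretable, randomized and learned while in use. Lei, Lu, Tewari and Murphy formalized this as a contextual bandit in which a logistic policy maximizes the average reward minus a quadratic penalty with coefficient $\lambda$. For linear rewards, they showed that order $\epsilon^{-2}$ decision points suffice for accuracy $\epsilon$, with a factor exponential in $\lambda^{-1/2}$, and they bounded the regularized regret by $\tilde O(T^{2/3})$. We determine the minimax rates of this problem, up to logarithms, for every $\lambda\in(0,1]$. The rates change at $\lambda_c=1/(6\sqrt3)$. Above, at and below this value, the sample complexity has order $\epsilon^{-1}$, $\epsilon^{-3/2}$ and $\epsilon^{-2}$, and the regret is polylogarithmic, of order $T^{1/3}$ and of order $T^{1/2}$. One algorithm attains all three rates. It needs no reward model, allows any noise of finite variance, and pays no exponential factor. We also show that the original algorithm attains the three exponents in $\epsilon$, but that it can require exponentially many decision points.

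## 1 Introduction

A just-in-time adaptive intervention (JITAI) uses data from a phone or wearable sensor to decide when a person should receive support. Scientists want to read off from the decision rule which variables matter. They also want the rule to stay random, since predictable messages are soon ignored. Lei et al. (2017) meet both needs by using logistic policies and penalizing the mean squared log-odds of treatment. Their critic fits a linear reward model, and their actor maximizes the fitted regularized average reward.

Their theory rests on a finite-sample result, their Theorem 1. Its leading terms say that the learned policy is $O(\epsilon)$-optimal after

$$
\tilde O\!\left(\frac1{\epsilon^2}\max\left\{\frac{p}{\lambda_p^2},\ \frac{\sigma^2}{\gamma^2}\Big(1+e^{\sqrt{2/(\lambda\lambda_p)}}\Big)^2\right\}\right)\tag{1}
$$

decision points. Here $p$ is the dimension of the policy, $\sigma^2$ is the noise level, and $\lambda_p$ and $\gamma$ are lower bounds on eigenvalues associated with the policy and reward features. From (1) they deduce a regularized regret of $\tilde O(T^{2/3})$. With further identifiability assumptions they obtain asymptotic normality and an unregularized regret of $\tilde O(\sqrt T)$. Kim et al. (2022) extend those last two conclusions to a misspecified critic.

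In this article we find the optimal replacement for (1). Let

$$
\lambda_c=\frac1{6\sqrt3}\approx0.096,\qquad \kappa=\lambda-\lambda_c .
$$

For fixed noise level, small $\epsilon$ and large $T$, the minimax rates are the following, up to logarithms.

| Penalty | Decision points for accuracy $\epsilon$ | Regularized regret |
|---|---|---|
| $\lambda>\lambda_c$ | $1/(\kappa\lambda_p\epsilon)$ | $1/(\kappa\lambda_p)$ |
| $\lambda=\lambda_c$ | $1/(\lambda_p\epsilon^{3/2})$ | $T^{1/3}/\lambda_p^{2/3}$ |
| $\lambda<\lambda_c$ | $\lvert\kappa\rvert/(\lambda_p\epsilon^2)$ | $\sqrt{\lvert\kappa\rvert T/\lambda_p}$ |

Our upper and lower bounds match uniformly in $\lambda$, so they also describe the passage between the rows. The upper bound dispenses with the linear reward model and with $\gamma$. The lower bound holds on instances that satisfy every assumption behind (1).

Regularization is known to speed up learning in other bandit models. Fontaine et al. (2019) obtain fast rates for strongly convex regularizers. Zhao et al. (2025) prove logarithmic regret under a Kullback–Leibler penalty, and Ji et al. (2026) study the crossover to $\sqrt T$ regret when that penalty shrinks with $T$. In those models the policy is unrestricted and the objective is concave. The objective studied here need not be concave, and its transition occurs at a positive penalty that does not depend on $T$. For restricted policy classes, Girard et al. (2025) obtain fast rates for the unregularized reward under an assumed error bound. We assume no such bound. We derive the one that holds for each $\lambda$ and prove that the resulting rates cannot be improved.

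Section 2 sets out the problem and explains the origin of $\lambda_c$. Section 3 describes the algorithm. Section 4 gives the upper bounds, the lower bounds and the results for the original algorithm. All proofs are in the supplementary material.

## 2 The Contextual Bandit Model for a JITAI

Let $\phi(u)=1/(1+e^{-u})$ and let $g(s)\in\mathbb R^p$ be a known policy feature. The policy with parameter $\theta$ treats with probability $\pi_\theta(s,1)=\phi(g(s)^T\theta)$, and $\pi_\theta(s,0)=1-\pi_\theta(s,1)$. At decision point $t$ the learner chooses $\theta_t$ from past data, possibly at random. It then sees a context $S_t$, draws $A_t\sim\pi_{\theta_t}(S_t,\cdot)$ and receives a reward $R_t$.

**Assumption 1 (Contexts and rewards).** The contexts are i.i.d., and each is independent of the past. Given the past and $(S_t,A_t)=(s,a)$, the law of $R_t$ depends only on $(s,a)$. Its mean $r(s,a)$ lies in $[-1,1]$ and its variance is at most $\sigma^2$.

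**Assumption 2 (Policy features).** We have $\|g(S)\|_2\le1$ and $\Sigma=\mathbb E[g(S)g(S)^T]\succeq\lambda_pI$ for some $\lambda_p>0$.

Both assumptions follow from those used for (1). Taking the trace of $\Sigma$ shows that $p\le1/\lambda_p$. Throughout, $0<\lambda\le1$, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 The Regularized Average Reward and Its Curvature

The objective of Lei et al. (2017) is

$$
J(\theta)=\mathbb E\Big[\sum_a r(S,a)\pi_\theta(S,a)\Big]-\lambda\,\theta^T\Sigma\theta .
$$

Fix a maximizer $\theta^*$, which need not be unique. The suboptimality and the regularized regret are

$$
G(\theta)=J(\theta^*)-J(\theta),\qquad \mathrm{Reg}_J(T)=\sum_{t=1}^TG(\theta_t).
$$

The treatment effect $\Delta(s)=r(s,1)-r(s,0)$ lies in $[-2,2]$, and $\max|\phi''|=\lambda_c$. Hence $J$ is concave whenever $\lambda\ge\lambda_c$. To describe all penalties at once, write $\kappa_\pm=\max\{\pm\kappa,0\}$ and define, for $0<\epsilon\le1$,

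$$
v(\epsilon)=\kappa_-+\frac{\epsilon}{\sqrt\epsilon+\kappa_+},\qquad N(\epsilon)=\frac{v(\epsilon)}{\lambda_p\,\epsilon^2}.\tag{2}
$$

The function $v$ is nondecreasing, $v(\epsilon)/\epsilon$ is nonincreasing, and $\epsilon/2\le v(\epsilon)\le2$. The next lemma, proved in Section A, shows that $v(\epsilon)$ controls the squared diameter of the set of $\epsilon$-optimal policies.

**Lemma 1.** *Under Assumptions 1–2, $\lambda\theta^{*T}\Sigma\theta^*\le1/4$. For every $\theta$ and every $\epsilon\in(0,1]$, the variable $h=g(S)^T(\theta-\theta^*)$ satisfies*

$$
\mathbb E\big[\min\{1,h^2\}+\lambda h^2\big]\le C\,v(\epsilon)\Big(1+\frac{G(\theta)}\epsilon\Big).
$$

Letting $\epsilon\to0$ shows that the maximizer is unique when $\lambda\ge\lambda_c$.

## 3 Learning the Optimal Policy: An Actor-Critic Algorithm with Elimination

The algorithm runs in phases $m=1,2,\dots$ and maintains a set $\Theta_m$ of candidate parameters. Table 1 lists its tuning quantities. In it, $\delta\in(0,1)$ is the allowed failure probability and $K$ is a sufficiently large absolute constant.

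| Notation | Description |
|---|---|
| $\bar\sigma^2=1+\sigma^2$ | bound on the second moment of a reward |
| $M=(\lambda\lambda_p)^{-1/2}$ | radius of the ball $\mathbb B=\{\theta:\lVert\theta\rVert_2\le M\}$ |
| $L(\epsilon)=\log\big(K\bar\sigma^2/(\delta\epsilon\lambda\lambda_p)\big)$ | logarithmic factor |
| $\epsilon_m=2^{1-m}$ | target accuracy of phase $m$ |
| $n_m=\lceil K\bar\sigma^2L(\epsilon_m)^3N(\epsilon_m)\rceil$ | length of phase $m$ |
| $\alpha_m=\min\{1,\sqrt{v(\epsilon_m)/\lambda_p}\}$ | scale of disagreement among candidates |
| $\nu_m=\epsilon_m/(\sqrt K\alpha_m)$ | smoothing level of the critic |
| $\tau_m=\bar\sigma^2/\nu_m$ | clipping level of the critic |

*Table 1: Notation.*

Within a phase, decision points are numbered $i=1,\dots,n_m$.

**Exploration:** the deployed parameter is drawn from a distribution $q_i$ on a finite set $\mathcal D_m\subset\Theta_m$. Action $a$ therefore has probability $b_i(a)=\sum_\theta q_i(\theta)\pi_\theta(S_i,a)$. The update favors candidates whose actions are rarely tried:

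$$
q_{i+1}(\theta)\propto q_i(\theta)\big(1+x_i(\theta)\big),\qquad x_i(\theta)=\sum_a\frac{\nu_m\,\pi_\theta(S_i,a)}{b_i(a)+\nu_m}.\tag{3}
$$

**The critic:** rewards are estimated by

$$
\hat r_i(a)=\mathbf 1\{A_i=a\}\ \mathrm{clip}_{[-\tau_m,\tau_m]}\Big(\frac{R_i}{b_i(a)+\nu_m}\Big).\tag{4}
$$

**The actor:** at the end of the phase the actor keeps the near-maximizers of the estimated objective,

$$
\hat J_m(\theta)=\frac1{n_m}\sum_{i=1}^{n_m}\Big[\sum_a\hat r_i(a)\pi_\theta(S_i,a)-\lambda\big(g(S_i)^T\theta\big)^2\Big],
$$

$$
\Theta_{m+1}=\Big\{\theta\in\Theta_m:\ \hat J_m(\theta)\ge\max_{\Theta_m}\hat J_m-\epsilon_m/4\Big\}.\tag{5}
$$

> **Algorithm 1: Actor-critic with elimination**
>
> **Inputs:** $g,\lambda,\lambda_p,\sigma,\delta$.
>
> **Initialization:** $\Theta_1=\mathbb B$ and $\mathcal D_1=\{0\}$.
>
> For $m=1,2,\dots$:
> 1. Let $q_1$ be uniform on $\mathcal D_m$.
> 2. For $i=1,\dots,n_m$, draw a parameter from $q_i$, observe $S_i$, draw $A_i$ from the corresponding policy and observe $R_i$. Compute (4) and update $q_i$ by (3).
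> 3. Form $\Theta_{m+1}$ by (5). Let $\mathcal D_{m+1}$ be a maximal subset of $\Theta_{m+1}$ whose points are at Euclidean distance at least 1 from one another.

The components have precedents. Elimination with an exploration distribution that covers all surviving policies is due to Dudík et al. (2011), and Liu et al. (2024) use elimination to control every deployed policy. Update (3) finds such a distribution by multiplicative weights (Freund and Schapire, 1999). Estimator (4) combines implicit exploration (Kocák et al., 2014; Neu, 2015) with truncation (Bubeck et al., 2013).

## 4 Convergence and Regret Analysis

### 4.1 Convergence in Regularized Average Reward

**Theorem 1 (Convergence of $J(\theta_t)$ to $J(\theta^*)$).** *Under Assumptions 1–2, Algorithm 1 has the following property with probability at least $1-\delta$. For all $\epsilon\in(0,1]$ and all*

$$
t\ge C\bar\sigma^2N(\epsilon)L(\epsilon)^3,
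$$

*the deployed parameter satisfies $J(\theta^*)-J(\theta_t)\le\epsilon$.*

Since $N(\epsilon)\le2/(\lambda_p\epsilon^2)$, this improves on (1) for every $\lambda$ at any fixed noise level. The factor $p/\lambda_p^2$ becomes $1/\lambda_p$ and the exponential term disappears. For $\lambda\ge\lambda_c$ the power of $\epsilon$ improves as well.

To state the regret bound, put

$$
\mathcal R(T)=\min\Big\{\frac{T^{1/3}}{\lambda_p^{2/3}},\ \frac1{\kappa_+\lambda_p}\Big\}+\sqrt{\frac{\kappa_-T}{\lambda_p}},
$$

with the convention $1/0=\infty$.

**Corollary 1.** *On the event of Theorem 1, for all $T\ge2/\lambda_p$,*

$$
\mathrm{Reg}_J(T)\le C\bar\sigma^2\,\mathcal R(T)\log^4\!\big(K\bar\sigma^2T/(\delta\lambda)\big).
$$

The $T^{1/3}$ rate thus governs the window $|\lambda-\lambda_c|\lesssim(\lambda_pT)^{-1/3}$.

### 4.2 Matching Lower Bounds

**Theorem 2 (Optimality for every penalty).** *There is an absolute constant $c>0$ such that the following holds for all $\lambda\in(0,1]$, all $\lambda_p\le1/3200$ and every algorithm.*

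*(a) If $\epsilon\le c$ and $T\le cN(\epsilon)$, then $P\big(G(\theta_{T+1})>\epsilon\big)\ge1/7$ on some instance.*

*(b) If $T\ge2/\lambda_p$, then $P\big(\mathrm{Reg}_J(T)\ge c\,\mathcal R(T)\big)\ge1/7$ on some instance.*

*The instances satisfy Assumptions 1–2 with $p=2\lfloor1/(3200\lambda_p)\rfloor$. Their rewards are linear in a single feature, with $\gamma=1$. The conclusions hold even if the reward function is known and there is no noise.*

Thus $N(\epsilon)$ and $\mathcal R(T)$ are the minimax rates, up to logarithms and the factor $\bar\sigma^2$, over all instances with given $\lambda$ and $\lambda_p$. Taking $\lambda_p=1/3200$ shows that all three regimes already occur with two policy features.

### 4.3 The Actor-Critic Algorithm with a Linear Critic

We now return to the algorithm of Lei et al. (2017), which relies on the following model.

**Assumption 3 (Linear rewards).** We have $r(s,a)=f(s,a)^T\mu^*$ with $\|f\|_2,\|\mu^*\|_2\le1$. The errors $R_t-r(S_t,A_t)$ are i.i.d. and $\sigma^2$-sub-Gaussian, and each is independent of the past and of $(S_t,A_t)$.

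Write $f_i=f(S_i,A_i)$ and $B(t)=\zeta I+\sum_{i\le t}f_if_i^T$ with $\zeta>0$. Their critic computes $\hat\mu_t=B(t)^{-1}\sum_{i\le t}f_iR_i$ and clips $f(s,a)^T\hat\mu_t$ to $[-2,2]$. Their actor substitutes this estimate and the empirical context distribution into $J$, and deploys a maximizer $\hat\theta_t$ at time $t+1$. Let $k\ge1$ be the dimension of a subspace that contains $f(S,0)$ and $f(S,1)$ almost surely.

**Theorem 3 (Rates and limits of the linear critic).**

*(a) Under Assumptions 1–3, let $\epsilon,\delta\in(0,1)$. Then $P(G(\hat\theta_t)\le\epsilon)\ge1-\delta$ whenever*

$$
t\ge C_{\sigma,\zeta}\Big(\frac1{\lambda_p}+k^2e^M\Big)\frac{v(\epsilon)}{\epsilon^2}\log^2\frac{et}{\delta\lambda\lambda_p},
$$

*where $C_{\sigma,\zeta}$ depends only on $\sigma$ and $\zeta$.*

*(b) Let $\lambda\le1/100$, $\zeta=1$ and $\hat\theta_0=0$. There is an instance satisfying Assumptions 1–3, with $p=1$, $k=3$ and $\lambda_p=\gamma=1/2$, on which, with probability at least $c$,*

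$$
G(\hat\theta_t)>1/25\quad\text{for all }1\le t\le c\,e^{1/(500\sqrt\lambda)}.
$$

In (1), $\gamma$ bounds from below the positive eigenvalues of $\mathbb E[f(S,a)f(S,a)^T]$ for both actions. These matrices have trace at most 1, so one may take $k\le2/\gamma$. For fixed $\sigma,\zeta>0$, part (a) therefore sharpens (1) for the same algorithm. Part (b) shows that no analysis of that algorithm can remove the exponential factor. On the same instance, Algorithm 1 reaches accuracy $1/25$ after $O(\log^3(1/(\lambda\delta)))$ decision points.

## 5 Conclusion

The penalty that keeps a JITAI random also determines how quickly it can be learned. We have identified this dependence, including the exact penalty at which the minimax regret changes from $\sqrt T$ to polylogarithmic. A linear reward model does not improve these worst-case rates.

Several questions remain. First, Algorithm 1 is a theoretical construction. It needs bounds on $\lambda_p$ and $\sigma$, its constant $K$ is not optimized, its computation can be exponential in $p$, and we have not tested it numerically. Second, the lower bound uses $p$ of order $1/\lambda_p$, so the best dependence on $\lambda_p$ for fixed $p$ is not settled. Third, we have not studied limit distributions for the new algorithm. At $\lambda=\lambda_c$, Lemma 1 and Theorem 1 guarantee a parameter error of order only $t^{-1/6}$, up to logarithms, so inference near the threshold deserves separate study.

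# Supplementary Material

## A Proof of Lemma 1

The function $J$ is smooth and tends to $-\infty$ at infinity, so a maximizer exists and is stationary. Since $\phi'(u)=1/(2+2\cosh u)\le1/(4+u^2)$, we have $|u|\phi'(u)\le1/4$. With $u^*=g(S)^T\theta^*$, the equation $\theta^{*T}\nabla J(\theta^*)=0$ gives

$$
2\lambda\,\mathbb E(u^*)^2=\mathbb E[\Delta(S)\phi'(u^*)u^*]\le1/2.\tag{6}
$$

This is the first claim.

**A scalar inequality.** Put $z=|\tanh(u/2)|$. Then $|\phi''(u)|=z(1-z^2)/4$, so

$$
\lambda_c-|\phi''(u)|=\tfrac14\big(z-1/\sqrt3\big)^2\big(z+2/\sqrt3\big)\ge c\min\{1,(|u|-u_0)^2\},
$$

where $u_0=\log(2+\sqrt3)\approx1.317$ solves $\tanh(u_0/2)=1/\sqrt3$. For $|\Delta|\le2$, the function $\ell(u)=\lambda u^2-\Delta\phi(u)$ therefore satisfies

$$
\ell''(u)\ge2\kappa+c\min\{1,(|u|-u_0)^2\}.
$$

Fix $u$ and $h\ne0$. The set of $y$ for which $u+yh$ lies within $|h|/16$ of $\pm u_0$ has length at most $1/4$. Its complement in $[0,1/2]$ thus has length at least $1/4$. Using this complement in the Taylor remainder $h^2\int_0^1(1-y)\ell''(u+yh)\,dy$ gives

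$$
\ell(u+h)-\ell(u)-\ell'(u)h\ge\kappa h^2+c_0\min\{h^2,h^4\}\tag{7}
$$

for an absolute constant $c_0>0$.

**Averaging.** Let $X=\mathbb Eh^2$ and $Y=\mathbb E\min\{h^2,h^4\}$. Apply (7) at $u=u^*$ and take expectations. The linear term vanishes by stationarity, so

$$
G\ge\kappa X+c_0Y.
$$

Splitting according to whether $|h|\le1$ gives $X\le\sqrt Y+Y$. If $\kappa_-\le c_0/2$, these inequalities imply $c_0Y/2\le G+\kappa_-\sqrt Y$. Hence $\sqrt Y\le C(\kappa_-+\sqrt G)$ and

$$
X\le C\big(\kappa_-+\sqrt G+G\big).\tag{8}
$$

The quantity to be bounded is at most $\min\{2X,1+\lambda X\}$. There are three cases.

- If $\kappa>\sqrt\epsilon$, then $v(\epsilon)\ge\epsilon/(2\kappa)$ and $X\le G/\kappa\le2v(\epsilon)G/\epsilon$.
- If $-c_0/2\le\kappa\le\sqrt\epsilon$, then $v(\epsilon)\ge\kappa_-+\sqrt\epsilon/2$. Use (8) together with $\sqrt G+G\le2\sqrt\epsilon(1+G/\epsilon)$.
- If $\kappa<-c_0/2$, then $v(\epsilon)\ge c_0/2$. From $(u^*+h)^2\ge h^2/2-(u^*)^2$ and (6) we get $G\ge\lambda X/2-5/2$. Hence $1+\lambda X\le6+2G$.

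The claim follows in each case. ∎

## B Proof of Theorem 1

The function $\log\phi$ is 1-Lipschitz. Consequently, with $h=g(s)^T(\theta-\theta')$,

$$
\pi_\theta(s,a)\le e^{|h|}\pi_{\theta'}(s,a),\qquad
|\pi_\theta(s,a)-\pi_{\theta'}(s,a)|\le\min\{1,|h|\}\max\{\pi_\theta(s,a),\pi_{\theta'}(s,a)\}.\tag{9}
$$

Let $\mathbb P_n$ denote the average over $n$ i.i.d. contexts, and let $\hat\Sigma_n=\mathbb P_n\,gg^T$. The matrices $\Sigma^{-1/2}gg^T\Sigma^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $1/\lambda_p$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives, for $0\le y\le1$,

$$
P\big(\|\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2}-I\|_{op}>y\big)\le2p\,e^{-n\lambda_py^2/3}.\tag{10}
$$

We first control the error due to sampling contexts. Put

$$
\tilde J_n(\theta)=\mathbb P_n\sum_ar(S,a)\pi_\theta(S,a)-\lambda\theta^T\hat\Sigma_n\theta .
$$

**Lemma 2.** *There is an absolute constant $K_0$ with the following property. Suppose $\epsilon\in(0,1]$, $x\ge\log(en/(\lambda\lambda_p))$ and $n\ge K_0N(\epsilon)x$. Then, with probability at least $1-e^{-x}$, every $\theta\in\mathbb B$ satisfies*

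$$
|\tilde J_n(\theta^*)-\tilde J_n(\theta)-G(\theta)|\le\frac{G(\theta)+\epsilon}{16},\qquad
\mathbb P_n\min\{1,h^2\}\le Cv(\epsilon)\Big(1+\frac{G(\theta)}\epsilon\Big),
$$

*where $h=g(S)^T(\theta-\theta^*)$.*

*Proof.* Write $v=v(\epsilon)$ and $\eta=x/(\lambda_pn)$. Then $1/n\le\eta\le\epsilon^2/(K_0v)\le2\epsilon/K_0$. Let $W^2=\mathbb E[\min\{1,h^2\}+\lambda h^2]$.

The variable $\psi=\Delta(S)\{\phi(u^*)-\phi(u^*+h)\}$ satisfies $|\psi|\le2\min\{1,|h|\}$. The ball $\mathbb B$ has a $1/n$-net of log-cardinality at most $p\log(3Mn)\le Cx/\lambda_p$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}/2$, all net points satisfy

$$
|(\mathbb P_n-\mathbb E)\psi|\le C(W\sqrt\eta+\eta),\qquad\mathbb P_n\min\{1,h^2\}\le C(W^2+\eta).
$$

These bounds extend to $\mathbb B$ because $\psi$, $\min\{1,h^2\}$ and $W$ are $C$-Lipschitz in $\theta$. The second claim follows from Lemma 1.

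The error in the penalty is $\lambda(\theta-\theta^*)^T(\hat\Sigma_n-\Sigma)(\theta+\theta^*)$. By (6), and by (10) with $y=C\sqrt\eta$, its absolute value is at most $C\sqrt\eta\,W(W+1)$ for all $\theta$, with probability at least $1-e^{-x}/2$. By Lemma 1, the total error is then at most

$$
C\{\sqrt\eta(W+W^2)+\eta\}\le CK_0^{-1/2}(G+\epsilon).
$$

Take $K_0$ large. ∎

*Proof of Theorem 1.* We argue by induction on the statement

$$
\theta^*\in\Theta_m,\quad\text{and, if }m\ge2,\quad G\le2\epsilon_m\text{ on }\Theta_m.\tag{11}
$$

It holds for $m=1$ by (6). Condition on the earlier phases and assume (11). Drop the subscript $m$ from the tuning quantities, and write $v=v(\epsilon)$ and $L=L(\epsilon)$. Note that $\log n\le CL$. Until $K$ is fixed in Part 5, constants do not depend on it.

In Parts 1–4 we also condition on all contexts of the current phase. Update (3) uses only contexts. Hence the $b_i$ are now deterministic, and the pairs $(A_i,R_i)$ are independent with $P(A_i=a)=b_i(a)$.

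**Part 1: every candidate is explored.** We have $x_i(\theta)\in[0,1]$ and

$$
\sum_\theta q_i(\theta)x_i(\theta)=\sum_a\frac{\nu b_i(a)}{b_i(a)+\nu}\le2\nu .
$$

The total weight $\sum_{\theta\in\mathcal D_m}\prod_{j\le i}(1+x_j(\theta))$ therefore grows by a factor of at most $1+2\nu$ per step. Since $1+x\ge2^x$ on $[0,1]$, every $\theta\in\mathcal D_m$ satisfies

$$
(\log2)\sum_ix_i(\theta)\le\log|\mathcal D_m|+2\nu n\le3\nu n .
$$

The last step uses $\log|\mathcal D_m|\le p\log(1+2M)\le CL/\lambda_p$ and $\nu n\ge\sqrt KL/(2\lambda_p)$.

For each $\theta\in\Theta_m$ there is $\theta'\in\mathcal D_m$ with $\pi_\theta\le e\pi_{\theta'}$. For $m\ge2$ this follows from maximality and (9). For $m=1$ it holds because $\pi_0=1/2$. As $3e/\log2<12$,

$$
\sum_i\sum_a\frac{\pi_\theta(S_i,a)}{b_i(a)+\nu}\le12n\qquad\text{for all }\theta\in\Theta_m.\tag{12}
$$

**Part 2: the size of the candidate set.** Let $d(\theta,\theta')=\max_i|g(S_i)^T(\theta-\theta')|$ and $\bar d=\min\{1,d\}$. Put

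$$
H=\frac{Lv}{\lambda_p\alpha^2}\ge L,\qquad j^*=\lceil\log_2\sqrt n\rceil .
$$

We claim that $\bar d(\theta,\theta^*)\le C\alpha$ on $\Theta_m$. We also claim that, for $0\le j\le j^*$, the set $\Theta_m$ has a $d$-cover $\mathcal C_j\subset\Theta_m$ of radius $\alpha2^{-j}$ with

$$
\log|\mathcal C_j|\le C4^jH.\tag{13}
$$

Suppose first that $m=1$ or $\lambda<\lambda_c/2$. Then $v\ge c$ and $\alpha\ge c$, so the first claim is immediate. A Euclidean cover has log-cardinality at most $p\log(CM\sqrt n)\le CL/\lambda_p\le CH$.

Otherwise, (11) and Lemma 1 give $\|\theta-\theta^*\|_2^2\le Cv/\lambda_p$ on $\Theta_m$, which implies the first claim. For the second we use a perceptron argument, as in Zhang (2002). Given $\theta\in\Theta_m$ and $\rho>0$, start from $w=\theta^*$. While some $i$ has $|g(S_i)^T(\theta-w)|>\rho$, add $\pm\rho\,g(S_i)$ to $w$, with the sign of that inner product.

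Each step lowers $\|\theta-w\|_2^2$ by at least $\rho^2$, so there are at most $Cv/(\lambda_p\rho^2)$ steps. The possible endpoints thus form a $\rho$-cover of size at most $(2n+1)^{Cv/(\lambda_p\rho^2)}$. Take $\rho=\alpha2^{-j-1}$ and replace each endpoint by a point of $\Theta_m$ within distance $\rho$ of it. This proves (13).

**Part 3: the bias of the critic.** Clipping changes a number $y$ by at most $y^2/\tau$. Hence

$$
|\mathbb E\hat r_i(a)-r(S_i,a)|\le\frac{\nu}{b_i(a)+\nu}+\frac{b_i(a)\bar\sigma^2}{\tau(b_i(a)+\nu)^2}\le\frac{2\nu}{b_i(a)+\nu}.
$$

By (9), (12) and Part 2, every $\theta\in\Theta_m$ satisfies

$$
\frac1n\Big|\sum_{i,a}(\pi_\theta-\pi_{\theta^*})(S_i,a)\{\mathbb E\hat r_i(a)-r(S_i,a)\}\Big|\le C\alpha\nu=\frac{C\epsilon}{\sqrt K}.\tag{14}
$$

**Part 4: the noise of the critic.** We chain in the metric $d$ and use the multiplicative form of (9). Srebro et al. (2010) use a similar device for smooth losses.

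Let $U_i(\theta)=\sum_a\pi_\theta(S_i,a)|\hat r_i(a)|\in[0,\tau]$. At most one term of this sum is nonzero, and $\mathbb E\hat r_i(a)^2\le\bar\sigma^2/(b_i(a)+\nu)$. So (12) gives $\sum_i\mathbb EU_i(\theta)^2\le12\bar\sigma^2n$. From $e^y\le1+2y$ on $[0,1]$ and Markov's inequality,

$$
P\Big(\sum_iU_i(\theta)^2>24\bar\sigma^2n+\tau^2x\Big)\le e^{-x}.
$$

Apply this on $\mathcal C_0$ with $x=CH$, and note that $\tau^2H=K\bar\sigma^4LN(\epsilon)\le\bar\sigma^2n$. By (9), $U_i(\theta)\le eU_i(\theta')$ whenever $d(\theta,\theta')\le1$. Thus, with probability at least $1-e^{-L}$,

$$
\sup_{\theta\in\Theta_m}\sum_i\{U_i(\theta)^2+\mathbb EU_i(\theta)^2\}\le C\bar\sigma^2n.\tag{15}
$$

We next need a self-normalized inequality of the type in Bercu and Touati (2008). For all real $y$,

$$
e^{y-y^2/2}\le(1-y+y^2/2)^{-1}\le1+y+y^2/2 .
$$

For independent square-integrable $X_i$ and real $\beta$, it follows that

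$$
\mathbb E\exp\Big\{\beta\sum_i(X_i-\mathbb EX_i)-\frac{\beta^2}2\sum_i(X_i^2+\mathbb EX_i^2)\Big\}\le1 .
$$

For fixed $V,x>0$, the choices $\beta=\pm\sqrt{2x/V}$ give

$$
P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\sqrt{2Vx},\ \ \sum_i(X_i^2+\mathbb EX_i^2)\le V\Big)\le2e^{-x}.\tag{16}
$$

Define $Z(\theta)=\sum_{i,a}\pi_\theta(S_i,a)\{\hat r_i(a)-\mathbb E\hat r_i(a)\}$. For $\theta,\theta'\in\Theta_m$, the difference $Z(\theta)-Z(\theta')$ is the centered sum of

$$
X_i=\sum_a(\pi_\theta-\pi_{\theta'})(S_i,a)\,\hat r_i(a).
$$

By (9), $|X_i|\le\bar d(\theta,\theta')\{U_i(\theta)+U_i(\theta')\}$. On the event (15), therefore,

$$
\sum_i(X_i^2+\mathbb EX_i^2)\le C\,\bar d(\theta,\theta')^2\bar\sigma^2n.\tag{17}
$$

Link each point of $\mathcal C_0$ to $\theta^*$. For $j\ge1$, link each point of $\mathcal C_j$ to a nearest point of $\mathcal C_{j-1}$. A link at level $j$ has $\bar d\le C\alpha2^{-j}$. Apply (16) to it with $V=C\alpha^24^{-j}\bar\sigma^2n$ and $x=C4^jH$. By (13), outside a further event of probability $e^{-L}$, the change in $Z$ along every link is at most $C\alpha\bar\sigma\sqrt{nH}$.

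Each $\theta\in\Theta_m$ is within $\alpha/\sqrt n$ of $\mathcal C_{j^*}$. By (17) and the Cauchy–Schwarz inequality, this last step changes $Z$ by at most $C\alpha\bar\sigma\sqrt n$. Adding the $j^*+1\le CL$ links gives

$$
\sup_{\theta\in\Theta_m}\frac{|Z(\theta)-Z(\theta^*)|}n\le C\bar\sigma\sqrt{\frac{L^3v}{\lambda_pn}}\le\frac{C\epsilon}{\sqrt K}.\tag{18}
$$

**Part 5: the induction step.** Apply Lemma 2 with $x=CL$ to the contexts of the phase, and combine it with (14) and (18). For $K$ large enough, with probability at least $1-3e^{-L}\ge1-\delta\epsilon_m/2$,

$$
|\hat J_m(\theta^*)-\hat J_m(\theta)-G(\theta)|\le\frac{G(\theta)+\epsilon_m}8\qquad\text{for all }\theta\in\Theta_m.
$$

In particular $\hat J_m(\theta)-\hat J_m(\theta^*)\le\epsilon_m/8$ on $\Theta_m$, so $\theta^*$ survives (5). Any survivor $\theta$ satisfies $7G(\theta)/8-\epsilon_m/8\le\epsilon_m/4$. Hence $G(\theta)\le\epsilon_m=2\epsilon_{m+1}$, which proves (11) for $m+1$. The failure probabilities sum to at most $\delta$.

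**Finishing the proof.** Given any $\epsilon\in(0,1]$, let $m$ be the first index with $\epsilon_m\le\epsilon$. Every parameter deployed after phase $m$ lies in $\Theta_{m+1}$, so it has $G\le\epsilon$. The monotonicity properties of $v$ give $N(\epsilon_j)\le N(\epsilon_{j+1})/2$ and $N(\epsilon_m)\le4N(\epsilon)$. Therefore

$$
\sum_{j\le m}n_j\le CK\bar\sigma^2N(\epsilon)L(\epsilon)^3 .
$$

Since $K$ is an absolute constant, the theorem follows. ∎

## C Proof of Corollary 1

The function $N$ is continuous and strictly decreasing, it tends to infinity at 0, and $N(1)\le2/\lambda_p\le T$. So a unique $\bar\epsilon\in(0,1]$ satisfies $N(\bar\epsilon)=T$. With $\eta=1/(\lambda_pT)$, this equation reads

$$
\bar\epsilon^{\,2}=\eta(\kappa_-+\sqrt{\bar\epsilon})\quad\text{if }\kappa\le0,\qquad
\bar\epsilon^{\,3/2}+\kappa\bar\epsilon=\eta\quad\text{if }\kappa>0 .
$$

In the first case $\bar\epsilon\asymp\sqrt{\kappa_-\eta}+\eta^{2/3}$. In the second, $\bar\epsilon\asymp\min\{\eta^{2/3},\eta/\kappa\}$. In both,

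$$
c\,\mathcal R(T)\le T\bar\epsilon\le C\,\mathcal R(T).\tag{19}
$$

Let $m$ be the first index with $\epsilon_m\le\bar\epsilon$, so that $m\le CL(\bar\epsilon)$. In phase $j$ the deployed parameters have $G\le2\epsilon_j$. For $j=1$ this holds because $G(0)\le2$. For $j\le m$ we also have $\epsilon_jN(\epsilon_j)\le\epsilon_mN(\epsilon_m)\le4T\bar\epsilon$. Hence

$$
\mathrm{Reg}_J(T)\le T\bar\epsilon+\sum_{j\le m}2\epsilon_jn_j\le C\bar\sigma^2L(\bar\epsilon)^4\,T\bar\epsilon .
$$

Finally, $v(\bar\epsilon)\ge\bar\epsilon/2$ gives $\bar\epsilon\ge\eta/2$, so $L(\bar\epsilon)\le\log(2K\bar\sigma^2T/(\delta\lambda))$. ∎

## D Proof of Theorem 2

We construct a symmetric problem whose optimum flattens at $\lambda_c$ and splits in two below it. We then perturb the context probabilities and apply Assouad's method. Flat optima are known to cause nonstandard rates in other estimation problems; see Eltzner and Huckemann (2019).

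**Part 1: a problem with three contexts.** Let $\lambda'\in[\max\{\lambda,\lambda_c/2\},1]$ be an effective penalty, chosen in Part 2. Put

$$
\ell(u)=\lambda'u^2-2\phi(u),\qquad\ell_0(x)=\lambda'(x/10)^2+2\phi(x/10).
$$

Since $\phi'(u_0)=1/6$ and $\phi'(u_0/10)\in[0.248,0.25]$, we have $\ell'(-u_0)\in[-3,-1/3]$ and $\ell_0'(-u_0)\in[0.02,0.05]$. So some $w\in[1/200,1/2]$ satisfies

$$
(1-w)\ell_0'(-u_0)+w\ell'(-u_0)=0.
$$

For $|\xi|\le1/2$, consider the following three base contexts.

| Vector $\tilde g$ | Effect $\Delta$ | Probability |
|---|---|---|
| $(1/10,0)$ | $-2$ | $1-w$ |
| $(1,1)$ | $2$ | $w(1+\xi)/2$ |
| $(1,-1)$ | $2$ | $w(1-\xi)/2$ |

The cost $\mathbb E[\lambda'(\tilde g^T\vartheta)^2-\Delta\phi(\tilde g^T\vartheta)]$ at $\vartheta=(x,y)$ equals

$$
F_\xi(x,y)=(1-w)\ell_0(x)+\frac w2\{(1+\xi)\ell(x+y)+(1-\xi)\ell(x-y)\}.
$$

Note that $F_{-\xi}(x,y)=F_\xi(x,-y)$ and $F_\xi+F_{-\xi}=2F_0$. By the choice of $w$, the point $(-u_0,0)$ is stationary for $F_0$.

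We have $\ell''(-u_0)=2(\lambda'-\lambda_c)$, and the fourth derivative of $\ell$ is bounded. Therefore

$$
F_0(-u_0,y)-F_0(-u_0,0)\le w(\lambda'-\lambda_c)y^2+Cy^4.\tag{20}
$$

Also $\ell'\le-2\phi'(3)$ on $[-3,0]$. Hence, for $\xi,y\ge0$ with $|x+u_0|+y\le1$,

$$
F_\xi(x,y)\le F_0(x,y)-c\,\xi y.\tag{21}
$$

**Part 2: the gain from a perturbation.** Write $v=v(\epsilon)$ and $\Lambda(\xi)=\min F_0-\min F_\xi$. We choose $\lambda'$ so that

$$
\Lambda(\xi)\ge c\,\xi\sqrt v-C\epsilon\qquad(0\le\xi\le1/2).\tag{22}
$$

*Case $\kappa_-\le\sqrt\epsilon$.* Take $\lambda'=\lambda_c+\kappa_+$. Then $F_0$ is convex, so $(-u_0,0)$ minimizes it. Choose $y>0$ with $y^2=\epsilon/(\sqrt\epsilon+\kappa_+)$. We have $y^2\ge v/2$, $\kappa_+y^2\le\epsilon$ and $y^4\le\epsilon$. Now (20) and (21) give (22).

*Case $\kappa_->\sqrt\epsilon$.* Here $v\le2\kappa_-$. Take $\lambda'=\lambda_c-\beta$ with $\beta=\beta_0\kappa_-$, where $\beta_0\le1/2$ is a small absolute constant. Taking $y^2$ to be a small multiple of $\beta$ in (20) shows that

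$$
\min F_0\le F_0(-u_0,0)-c\beta^2.
$$

Let $(-u_0+z_1,y_1)$ minimize $F_0$, with $y_1\ge0$ by symmetry. Apply (7), with penalty $\lambda'$, around the stationary point $(-u_0,0)$. In the notation of Section A, with $h=\tilde g^T(z_1,y_1)$, this gives $0\ge-\beta X+c_0Y$. As in (8), it follows that $X\le C\beta$. Since $X\ge w(z_1^2+y_1^2)$, a small enough $\beta_0$ ensures $|z_1|+y_1\le1$.

In particular $-u_0+z_1<0$. On the negative half-line $\ell_0''\ge\lambda'/50$, and $\ell''\ge-2\beta$ everywhere. For small $\beta_0$ we obtain

$$
-c\beta^2\ge\min F_0-F_0(-u_0,0)\ge\frac{(1-w)\lambda'}{100}z_1^2-w\beta(z_1^2+y_1^2)\ge-\beta y_1^2 .
$$

Thus $y_1^2\ge c\beta\ge cv$. Applying (21) at this minimizer gives (22).

In both cases set $\xi=C_1\epsilon/\sqrt v$, with the absolute constant $C_1$ large enough that $\Lambda(\xi)\ge16\epsilon$. Since $v\ge\epsilon/2$, we have $\xi\le1/2$ whenever $\epsilon\le c$.

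**Part 3: the instances.** Let $m=\lfloor1/(3200\lambda_p)\rfloor$, and split $\theta\in\mathbb R^{2m}$ into blocks $\theta^{(j)}\in\mathbb R^2$. For $\omega\in\{-1,1\}^m$, a context consists of a uniform index $j$, a base context drawn with parameter $\omega_j\xi$, and an independent fair coin. The policy feature vanishes outside block $j$.

- On heads, block $j$ of the feature is $\frac12\sqrt{\lambda/\lambda'}\,\tilde g$, and $r(s,a)=(2a-1)\Delta/2$.
- On tails, block $j$ is $\frac12\sqrt{1-\lambda/\lambda'}\,\tilde g$, and $r(s,a)=1$ for both actions.

The rewards are linear with $f=r\in\{-1,1\}$ and $\mu^*=1$, so $\gamma=1$. The errors may have any fixed admissible law, including a point mass at zero. We have $\|g\|_2\le1$. Since $\mathbb E\tilde g\tilde g^T\succeq wI/2$, we also have $\Sigma\succeq wI/(16m)\succeq\lambda_pI$.

With $\vartheta_j=\frac12\sqrt{\lambda/\lambda'}\,\theta^{(j)}$, direct substitution gives

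$$
G(\theta)=\frac1{2m}\sum_{j=1}^m\{F_{\omega_j\xi}(\vartheta_j)-\min F_\xi\}.
$$

Given $\theta$, let $\hat\omega_j\in\{-1,1\}$ minimize $F_{\hat\omega_j\xi}(\vartheta_j)$, with ties resolved as $1$. If $\hat\omega_j\ne\omega_j$, then

$$
F_{\omega_j\xi}(\vartheta_j)\ge F_0(\vartheta_j)\ge\min F_\xi+16\epsilon .
$$

Hence $G(\theta)\ge8\epsilon Q(\theta)$, where $Q(\theta)$ is the fraction of incorrect signs.

**Part 4: testing.** If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between their context laws is

$$
\frac wm\,\xi\log\frac{1+\xi}{1-\xi}\le\frac{4\xi^2}m .
$$

The reward law does not depend on $\omega$. So the divergence between the laws of $T$ rounds of data is at most $4T\xi^2/m$, which is at most $1/2$ when $T\le cN(\epsilon)$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under the uniform prior on $\omega$, each sign is therefore misidentified with probability at least $1/4$. Thus $\mathbb EQ(\theta_t)\ge1/4$ for all $t\le T+1$. A variable in $[0,1]$ with mean at least $1/4$ exceeds $1/8$ with probability at least $1/7$. Applying this to $Q(\theta_{T+1})$ proves (a). Applying it to $T^{-1}\sum_{t\le T}Q(\theta_t)$ shows that $P(\mathrm{Reg}_J(T)>T\epsilon)\ge1/7$ for some $\omega$.

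For (b), take $\epsilon=c\bar\epsilon$, with $\bar\epsilon$ from Section C and $c\le1$ the constant just obtained. Since $\epsilon N(\epsilon)$ is nonincreasing, $cN(\epsilon)\ge N(\bar\epsilon)=T$. Now use (19). ∎

## E Proof of Theorem 3

### E.1 Proof of the upper bound

In this subsection constants may depend on $\sigma$ and $\zeta$. Let $x=\log(4et/(\delta\lambda\lambda_p))$ and $i_0=\lceil Cx/\lambda_p\rceil$. The hypothesis ensures $t\ge i_0$. We use four events, each of probability at least $1-\delta/4$.

First, (10) and a union bound give $\hat\Sigma_i\succeq\Sigma/2$ for all $i_0\le i\le t$. The fitted treatment effects are bounded by 4, so the calculation in (6) gives $2\lambda\hat\theta_i^T\hat\Sigma_i\hat\theta_i\le1$. Thus $\hat\theta_i\in\mathbb B$ for these $i$. At times $i_0<i\le t$, both actions then have probability at least $e^{-M}/2$.

Second, let $D_t=\log\det(B(t)/\zeta)\le k\log(1+t/\zeta)$. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta/4$,

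$$
\|\hat\mu_t-\mu^*\|_{B(t)}\le\sigma\sqrt{D_t+2\log(4/\delta)}+\sqrt\zeta .
$$

Let $\chi(s,a)$ be the error of the clipped critic at time $t$, and put

$$
y_i(a)=\min\{1,\|f(S_i,a)\|^2_{B(i-1)^{-1}}\}.
$$

Clipping cannot increase the error, $|\chi|\le3$, and $B(t)\succeq B(i-1)$. Hence $\chi(S_i,a)^2\le Ckx\,y_i(a)$. Moreover, $\det B(i)\ge(1+y_i(A_i))\det B(i-1)$, so $\sum_{i\le t}y_i(A_i)\le2D_t$.

Third, let $\bar y_i=\sum_a\pi_{\hat\theta_{i-1}}(S_i,a)y_i(a)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\{\sum_i(\bar y_i/2-y_i(A_i))\}$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/4$,

$$
\sum_{i\le t}\bar y_i\le4D_t+2\log(4/\delta)\le Ckx.
$$

On these three events,

$$
\sum_{i\le t}\sum_a\chi(S_i,a)^2\le18i_0+Ck^2x^2e^M\le Cx^2\Big(\frac1{\lambda_p}+k^2e^M\Big).\tag{23}
$$

The fourth event is that of Lemma 2 with $n=t$. Write $G=G(\hat\theta_t)$. Since $\hat\theta_t$ maximizes the fitted objective,

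$$
\tilde J_t(\theta^*)-\tilde J_t(\hat\theta_t)\le\mathbb P_t\sum_a\chi(S,a)\,(\pi_{\hat\theta_t}-\pi_{\theta^*})(S,a).
$$

By the Cauchy–Schwarz inequality, (9), (23) and Lemma 2, the right side is at most

$$
C\Big\{\frac{x^2}t\Big(\frac1{\lambda_p}+k^2e^M\Big)v(\epsilon)\Big(1+\frac G\epsilon\Big)\Big\}^{1/2}\le\frac{G+\epsilon}{16}.
$$

Lemma 2 now gives $G\le(G+\epsilon)/8$, so $G\le\epsilon$. ∎

### E.2 Proof of the exponential delay

Take two equally likely contexts with $g(s_1)=\sqrt\lambda$ and $g(s_2)=1$. With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, let

$$
f(s_1,0)=0,\quad f(s_1,1)=e_1,\quad f(s_2,1)=e_2,\quad f(s_2,0)=e_3,\quad\mu^*=\big(\tfrac14,\tfrac14,\tfrac34\big).
$$

Let the errors have any centered law on $[-1/8,1/8]$. Then

$$
J(\theta)-J(0)=\tfrac18\{\phi(\sqrt\lambda\,\theta)-\tfrac12\}-\tfrac14\{\phi(\theta)-\tfrac12\}-\tfrac12\lambda(1+\lambda)\theta^2 .
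$$

This is nonpositive for $\theta\ge0$. For $\lambda\le1/100$ it exceeds $1/25$ at $\theta=-1$. Hence $G(\theta)>1/25$ for all $\theta\ge0$.

Let $E$ be the event that $(S_1,A_1)=(s_1,1)$ and that, at every time, at least a third of the contexts so far equal $s_1$. A random walk with equally likely steps $+2$ and $-1$ has positive drift. So $P(E)=c_1$ for an absolute constant $c_1>0$.

Suppose the conditions defining $E$ hold up to time $t$ and the pair $(s_2,0)$ has not yet occurred. The fitted effect is then at least $1/16$ at $s_1$ and nonnegative at $s_2$. Stationarity of the fitted objective gives

$$
2\lambda\hat\Sigma_t\hat\theta_t\ge\frac{\sqrt\lambda}{48}\,\phi'(\sqrt\lambda\,\hat\theta_t).
$$

Since $0<\hat\Sigma_t\le1$, the number $z=\sqrt\lambda\,\hat\theta_t$ is positive and satisfies $z\ge\phi'(z)/96$. This forces $z\ge1/500$. The conditional probability that $(s_2,0)$ occurs at time $t+1$ is therefore at most $e^{-1/(500\sqrt\lambda)}$.

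A union bound over the first occurrence of that pair shows that $\hat\theta_1,\dots,\hat\theta_T$ are all positive with probability at least $c_1-Te^{-1/(500\sqrt\lambda)}$. Taking $T=\lfloor\frac{c_1}2e^{1/(500\sqrt\lambda)}\rfloor$ completes the proof. ∎
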